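# Two-sample tests keep the power gain from dependence under common cell-wise contamination, up to the missing-data threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence can make a sparse difference between two normal mean vectors much easier to detect. We determine how much cell-wise contamination this gain can withstand. The outliers are independent of the clean data and have the same, otherwise arbitrary, law in two samples of size $n$. The signal has a random location. The covariance matrix may be badly conditioned, and it may be unknown within a class whose number of parameters per variable, times a logarithmic factor, is $o(n)$. We construct a test that is valid in finite samples. It attains the detection rate of the oracle precision-matrix test at every contamination proportion $\varepsilon$ below the proportion of randomly missing cells at which that rate is lost. Above this threshold no test attains the rate. For vanishing $\varepsilon$, the loss in signal size relative to data missing at rate $\lambda>\varepsilon$ is governed by $\exp\{h(\varepsilon)/(\lambda-\varepsilon)\}$, where $h$ is the binary entropy, and the exponent is sharp to first order. The results are information-theoretic: the test takes exponential time.

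*AMS subject classifications:* 62H15, 62F35

*Keywords:* Cell-wise contamination; Missing data; Propagation of outliers; Sparse alternatives; Two-sample mean test

## 1. Introduction

Measurements on genes, proteins or spectral channels are often strongly dependent, and they often contain scattered erroneous entries. Dependence helps in comparing two populations, because a variable that is well predicted by the others reveals a small change in its mean. Erroneous entries threaten this advantage, because the prediction uses many entries of the same observation.

We consider two samples of $p$-dimensional vectors,

$$X_k=(I-B_k)U_k+B_kV_k,\qquad Y_k=(I-B'_k)U'_k+B'_kV'_k,\qquad k\in\{1,\dots,n\}.\tag{1}$$

Here $U_k\sim\mathcal N_p(\mu_1,\Sigma)$ and $U'_k\sim\mathcal N_p(\mu_2,\Sigma)$. The masks $B_k,B'_k$ are diagonal with independent Bernoulli$(\varepsilon)$ entries. The outliers $V_k,V'_k$ have an arbitrary unknown law $G$ on $\mathbb R^p$, whose coordinates may be dependent. All these vectors and masks are mutually independent. With $\delta=\mu_1-\mu_2$, we test

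$$\mathcal H_0:\delta=0\qquad\text{vs.}\qquad\mathcal H_1:\delta=\delta^0+d_J\mathbf e_J.\tag{2}$$

In (2), $\mathbf e_j$ is the $j$th unit vector, $J$ is uniform on $\{1,\dots,p\}$, the amplitudes $d_1,\dots,d_p$ are deterministic, and $\delta^0$ is any vector with at most $k_p$ non-zero entries. Power is averaged over $J$, and $G$ does not depend on $J$. Alternatives with a random support are covered by conditioning on all locations but one.

Write $\Omega=\Sigma^{-1}=(v_{ij})$ and $r_n=2\sqrt{\ln(p)/n}$. For clean data, Cai et al. [3] transform the mean difference by $\Omega$ and detect a signal of size $r_n/\sqrt{v_{jj}}$ in coordinate $j$; see also [9]. We call this the *oracle rate*. It can be smaller than the marginal rate $r_n\sqrt{\sigma_{jj}}$ by any factor. Under (1), however, a linear transformation spreads each outlying cell over many coordinates. This is the propagation of outliers described by Alqallaf et al. [2].

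Wang, Lin and Tang [21] proposed to trim each coordinate first and transform afterwards. Their theory assumes bounded eigenvalues and a very sparse $\Omega$, and their treatment of contamination (Remark 7) requires $\varepsilon=O(r_n)$. Moreover, trimming can itself remove most of the gain, as Section 5 shows. Later work treats elliptical distributions [7] and maxima of coordinate-wise robust means [12]. The error bounds for robust precision matrix estimators in [14] contain a term linear in $\varepsilon$. None of these results says how much of the gain survives.

There is a natural benchmark. A statistician who knew the masks would face data missing completely at random, and much cell-wise methodology imitates her by flagging and deleting cells [1,16]. Liu et al. [13] compare adversarial replacement with deletion for data lying exactly in a subspace, with a factor of two between the tolerated proportions. Errors and erasures have also been compared for binary codes [18] and, in effect, for noiseless linear measurements [22]. Noisy data with general dependence are harder, since an outlier can do harm without being identifiable.

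The goal of this paper is to reach the benchmark without structural assumptions on the dependence. Subject to the complexity conditions of Section 3, one test has the following properties for every $G$.

1. At any fixed $\varepsilon<1$, it detects signals at the rate given by typical missing patterns of any proportion $\lambda>\varepsilon$. The constant does not depend on $p$, $\Sigma$ or $G$ (Theorem 3).
2. It keeps the oracle rate up to the proportion at which missing values destroy that rate, and no test goes further (Theorem 4).
3. If $\varepsilon\to0$ and $h(\varepsilon)\ln n=o(\lambda)$, it matches, including the constant, every test of a single random signal based on data missing at rate $\lambda$ (Theorem 5).

Theorem 6 shows that the entropy $h(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)$ is the true price of not knowing the masks.

The common law $G$ is a restriction relative to the model stated in [21], although the experiments there satisfy it. Some such restriction is necessary. With unrelated outlier laws and $\Sigma=I$, shifts of order $\varepsilon$ are not identifiable [4], whatever the sample size.

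The test never decides which cells are outlying. It predicts the cells of a row in random order and aggregates over all masks. The aggregation rule is the specialist algorithm of Freund et al. [8]; see also [5], and [20] for regret on inlying rounds. Averaging over training stages is a standard device [23], and revealing a random subset of coordinates is related to the pinning argument of [15].

Section 2 defines the test, and Section 3 gives its size and power. Section 4 makes the comparison with missing data, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Methodology

We write $\varphi$ and $\Phi$ for the standard normal density and cdf, KL for the Kullback–Leibler divergence, and $\|\cdot\|_\infty$ for the largest absolute entry.

### 2.1. Oracle procedure

**Definition 1.** Delete each coordinate $i\ne j$ of $U\sim\mathcal N_p(\mu,\Sigma)$ independently with probability $\lambda$. The random variable $\tau_j(\lambda)$ is the conditional standard deviation of $U_j$ given the other remaining coordinates. Its $\beta$-quantile is

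$$\tau_j(\lambda,\beta)=\min\{x:\Pr(\tau_j(\lambda)\le x)\ge\beta\}.$$

Thus $\tau_j(0)=v_{jj}^{-1/2}$, and $\tau_j(\lambda)$ increases stochastically with $\lambda$.

Order the cells of a row by a vector of times $t\in[0,1]^p$. An oracle that knows the parameters and the mask can compute the normal density

$$f_j=\text{conditional density of }U_j\text{ given }\{U_i:B_{ii}=0,\ t_i<t_j\}.\tag{3}$$

It can then compare the standardized residuals of the two samples. Put

$$\Delta=(\lambda-\varepsilon)/(1-\varepsilon).\tag{4}$$

Suppose that $t$ is uniform subject to $t_j>1-\Delta$. Given $t_j$, each $i\neq j$ is omitted from (3) independently with probability at most $\lambda$. Hence the standard deviation of $f_j$ is stochastically at most $\tau_j(\lambda)$.

### 2.2. Data-driven procedure

Let $\mathcal C$ be a known class of covariance matrices with eigenvalues in $[1/K,K]$, where $K\ge2$ may grow with $n$. Put $\zeta=1/(npK)$, and let $\mathcal C'\subset\mathcal C$ be a smallest $\zeta$-net for $\|\cdot\|_\infty$. Define

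$$\mathcal M=(\zeta\mathbb Z\cap[-K,K])^p,\qquad\Theta=\mathcal M\times\mathcal C'.$$

Let $\mathcal A$ consist of the vectors in $\mathcal M$ with at most $k_p$ non-zero entries, where $k_p\ge1$.

*Forecasting one row.* An expert is a triple $e=(\theta,a,S)$, where $\theta=(\mu,\tilde\Sigma)\in\Theta$, $a\in\mathcal A$, and $S\subset\{1,\dots,p\}$ is the set of cells that it trusts. Given a positive probability vector $w$ on $\Theta$, start from the weights

$$W(e)=\frac{w(\theta)}{|\mathcal A|\,(p+1)\binom p{|S|}}.$$

Given a row $x$ and times $t$, visit the cells in order of increasing time. At cell $j$, each expert with $j\in S$ announces a density $f^e_j$. It is the conditional density of coordinate $j$ under $\mathcal N_p(\mu+a,\tilde\Sigma)$, given the values $x_i$ with $i\in S$ and $t_i<t_j$. The forecast and the update are

$$\hat f_j=\frac{\sum_{e:\,j\in S}W(e)f^e_j}{\sum_{e:\,j\in S}W(e)},\qquad W(e)\leftarrow W(e)\,\frac{f^e_j(x_j)}{\hat f_j(x_j)}\quad\text{if }j\in S.\tag{5}$$

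The other weights are unchanged, so the total weight remains 1. The function $\hat f_j$ depends on $x$ only through the cells visited before $j$. Denote by $w[x,t]$ the $\Theta$-marginal of the final weights.

*Training.* Set aside $m<n$ rows. Let $w_1$ be uniform on $\Theta$. With independent uniform time vectors $t^{(k)}$, put

$$w_{k+1}=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}w_k[Y_k+a,\,t^{(k)}],\qquad k\in\{1,\dots,m\}.\tag{6}$$

Choose $\hat w$ uniformly from $w_1,\dots,w_m$. Every new row is forecast by (5), starting afresh from $\hat w$.

The following theorem shows that outliers do not propagate through these forecasts.

**Theorem 1.** *Suppose that $(\mu_2,\Sigma)\in\Theta$, $\delta\in\mathcal A$ and $0\le\varepsilon<\lambda<1$. Forecast a new row from the first population, using uniform times. Then, for every $G$,*

$$\frac1p\sum_{j=1}^p\mathrm E\{\mathrm{KL}(f_j\|\hat f_j)\mid t_j>1-\Delta\}\le\frac1{\lambda-\varepsilon}\left\{h(\varepsilon)+\frac{\ln(p+1)+2\ln|\mathcal A|+m^{-1}\ln|\Theta|}{p}\right\}.$$

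### 2.3. Test statistic

For each $j$, draw $\lceil\ln^2p\rceil$ independent time vectors with independent coordinates. The times $t_i$ with $i\ne j$ are uniform, and $u=1-t_j$ has density $1/\{(u+1/p)\ln(p+1)\}$ on $[0,1]$. Let $\mathcal L$ be the resulting list of pairs $(j,t)$. For $(j,t)\in\mathcal L$ and $M\in\{1,\dots,\lceil\ln p\rceil\}$, define the winsorized normal score

$$\psi_{j,t,M}(x)=\max\big[-M,\ \min\{M,\ \Phi^{-1}(\hat F_j(x_j))\}\big],$$

where $\hat F_j$ is the cdf of $\hat f_j$. Let $\Psi$ be the list of these functions and their squares. For $\psi\in\Psi$, put $D_k=\psi(X_k)-\psi(Y_k)$ and, with $0/0=0$,

$$T_\psi=\frac{\sum_{k>m}D_k}{(\sum_{k>m}D_k^2)^{1/2}},\qquad E_n=\frac1{|\Psi|\sqrt{\ln p}}\sum_{\psi\in\Psi}\exp\Big\{\Big(1-\frac1{\ln p}\Big)\frac{T_\psi^2}2\Big\}.$$

The test is $\Pi_\alpha=\mathbf 1(E_n\ge1/\alpha)$. It uses no knowledge of $\varepsilon$, $\lambda$ or $G$.

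## 3. Theoretical analysis

### 3.1. Size of the test

**Theorem 2.** *For $p\ge3$ and all $\mu_2$, $\Sigma$, $\varepsilon$ and $G$, we have $\Pr_{\mathcal H_0}(\Pi_\alpha=1)\le\alpha$.*

### 3.2. Asymptotic power of the test

From now on $\alpha\in(0,1)$ is fixed and $n,p\to\infty$. Other quantities, including $G$, may vary with $n$ unless declared fixed. Define

$$s_p=1+\frac{\ln|\mathcal C'|}{p\ln(npK)},\qquad\rho_n=\Big(\frac{s_p}m+\frac{k_p}p\Big)\ln(npK).$$

We use the following conditions.

Condition 1: $\Sigma\in\mathcal C$, $\|\mu_2\|_\infty\le K$ and $\|\delta^0\|_\infty\le K$.

Condition 2: $m=o(n)$, $\rho_n\to0$ and $\ln\ln(nK)=o(\ln p)$.

A sequence $\Lambda\in(0,1]$ is *admissible* if $\rho_n=o(\Lambda)$ and $\ln(1/\Lambda)=o(\ln p)$. Under Condition 2, positive constants are admissible.

**Remark 1.** The number $s_p$ counts parameters per variable. It equals 1 for any known $\Sigma$. Rounding the parameters shows that $s_p=O(M_p)$ if $\Omega$ or $\Sigma$ has at most $M_p$ non-zero entries per row, that $s_p=O(q)$ for a $q$-factor model, and that $s_p=O(p)$ in general. A suitable $m$ exists whenever $s_p\ln(npK)=o(n)$. The condition number enters only through its logarithm.

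**Theorem 3.** *Suppose that Conditions 1–2 hold, that $0\le\varepsilon<\lambda<1$, and that $\lambda-\varepsilon$ is admissible. For $\beta\in(0,1)$, let $\pi_n(c)$ be the fraction of indices $j$ with $|d_j|\ge c\,\tau_j(\lambda,\beta)\,r_n$.*

(a) *If $\varepsilon,\lambda,\beta$ and $\gamma\in(0,1)$ are fixed, there is a constant $C$, depending only on these four numbers, such that*

$$\Pr\nolimits_{\mathcal H_1}(\Pi_\alpha=1)\ge\pi_n(C)-\gamma-o(1).$$

(b) *If $\varepsilon\to0$, $\beta\to1$ and $\limsup h(\varepsilon)/(\lambda-\varepsilon)\le\kappa<\infty$, then for every fixed $c>1$,*

$$\Pr\nolimits_{\mathcal H_1}(\Pi_\alpha=1)\ge\pi_n(c)-\kappa/\ln c-o(1).$$

For bounded eigenvalues, part (b) recovers the clean-data threshold of [3], including its constant.

**Corollary 1.** *Suppose that Conditions 1–2 hold, that the eigenvalues of $\Sigma$ lie in $[1/K_0,K_0]$ for a fixed $K_0$, and that $\varepsilon\to0$. If $|d_j|\ge c\,r_n/\sqrt{v_{jj}}$ for all $j$ and a fixed $c>1$, then the power of $\Pi_\alpha$ tends to 1.*

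**Remark 2.** Here $\varepsilon$ may vanish arbitrarily slowly, and the sparsity requirements are $M_p\ln(npK)=o(n)$ and $k_p\ln(npK)=o(p)$. The corresponding assumptions in [21] are $\varepsilon=O(r_n)$, $M_p^4\ln^3p=o(n)$ and $k_p=p^r$ with $r<1/4$.

## 4. Comparison with missing data

Call a sequence of tests *consistent* if it has level $\alpha$ for every common mean in $[-K,K]^p$ and its power tends to 1 uniformly over $\mu_2\in[-K,K]^p$. Define

$$\mathrm{eff}_j(\lambda)=\mathrm E\Big\{\frac1{v_{jj}\tau_j^2(\lambda)}\Big\},\qquad\lambda^*=\sup\{\lambda\in[0,1):1/\mathrm{eff}_J(\lambda)=O_P(1)\}.$$

Up to the factor $1-\lambda$, $\mathrm{eff}_j(\lambda)$ is the fraction of the Fisher information on the $j$th mean that remains when cells are missing at rate $\lambda$. The threshold $\lambda^*$ depends only on the sequence of covariance matrices. The next theorem shows that it is also the critical contamination proportion.

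**Theorem 4.** *Suppose that Conditions 1–2 hold and that $\varepsilon\in[0,1)$ is fixed. Let $|d_j|=C_nr_n/\sqrt{v_{jj}}$ for all $j$.*

(a) *If $\varepsilon<\lambda^*$, then $\Pi_\alpha$ is consistent for every $C_n\to\infty$ and every $G$.*

(b) *If $\varepsilon>\lambda^*$ and $\delta^0=0$, there is a sequence $C_n\to\infty$ for which no test is consistent. This holds for every $G$, even if $\Sigma$, $G$ and the masks are known.*

**Remark 3.** No factor of two separates outliers from missing values, and $\varepsilon$ may exceed $1/2$. For example, $\lambda^*=1$ for every block-diagonal $\Sigma$ with blocks of bounded size, however ill-conditioned the blocks are.

For smaller $\varepsilon$, the comparison holds at every signal size and with no loss in the constant.

**Theorem 5.** *Suppose that Conditions 1–2 hold, that $\lambda\in(0,1)$ with $\lambda/\ln n$ admissible, and that $\varepsilon\to0$ with $h(\varepsilon)\ln n=o(\lambda)$. Assume that some test, based on uncontaminated samples with cells missing independently at rate $\lambda$ and on knowledge of $\Sigma$, is consistent against $\delta=d_J\mathbf e_J$. Then, under (1), $\Pi_\alpha$ is consistent against $\delta=\delta^0+c\,d_J\mathbf e_J$ for every fixed $c>1$ and every $G$.*

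Theorem 3(b) gives a positive lower bound on the power, independent of $\alpha$, once all signals exceed the missing-data scale by a factor $c>e^\kappa$. The last theorem shows that this exponent cannot be reduced.

**Theorem 6.** *Fix $\kappa\ge1$. Let $\varepsilon\to0$, $\ln(1/\varepsilon)=o(\ln p)$ and $\ln p=o(n)$, and put $\lambda=\varepsilon+h(\varepsilon)/\kappa$. There exist a constant $L$, a sequence $\beta\to1$, and block-diagonal matrices $\Sigma$ with block size and condition number polynomial in $1/\varepsilon$, with the following property. If $G=\mathcal N(L,1)^{\otimes p}$, $\mu_2=\delta^0=0$ and*

$$d_j=\frac{e^\kappa}{5\sqrt\kappa}\,\tau_j(\lambda,\beta)\,r_n,$$

*then every level-$\alpha$ test has power at most $\alpha+o(1)$, even if $\mu_2$, $\Sigma$, $\varepsilon$ and $G$ are known.*

Thus, for vanishing $\varepsilon$, a missing proportion $\lambda\gg\varepsilon\ln(1/\varepsilon)$ pays fully for the unknown masks. When $\lambda$ is a small multiple of $\varepsilon\ln(1/\varepsilon)$, the loss can be arbitrarily large.

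## 5. An example

Let $\Sigma$ be block-diagonal with $q\times q$ blocks $AA^\top+\sigma^2I$. Here $A$ is a typical draw of a $q\times q'$ matrix with independent $\mathcal N(0,1/q')$ entries. Let $q\to\infty$, $q'/q\to\varrho\in(0,1)$ and $\sigma\to0$. The class of such block structures has $s_p=O(q)$.

If $a_j^\top$ is the $j$th row of $A$ and $S$ is the set of other observed cells in the block, then

$$\tau_j^2=\sigma^2+\sigma^2a_j^\top(A_S^\top A_S+\sigma^2I)^{-1}a_j.$$

For $\lambda<1-\varrho$, the smallest singular value of $A_S$ is bounded away from zero with high probability, so $\tau_j$ has order $\sigma$. For $\lambda>1-\varrho$, $\tau_j$ is at least the length of the projection of $a_j$ on the kernel of $A_S$, which has order 1. Hence $\lambda^*=1-\varrho$. Under Conditions 1–2, $\Pi_\alpha$ detects signals at the rate $\sigma r_n$ for every $\varepsilon<1-\varrho$, although almost every block of every row contains outliers when $\varepsilon>0$.

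Now consider trimmed means with a fixed positive trimming level, even on clean data. Their asymptotic covariance matrix $\Sigma_\eta$ is that of rescaled winsorized coordinates. The third Hermite coefficient of winsorization is non-zero, so Mehler's formula and the Schur product theorem give

$$\Sigma_\eta\succeq c\,D^{1/2}R^{\circ3}D^{1/2}.$$

Here $c>0$, $D=\mathrm{diag}(\Sigma)$, and $R^{\circ3}$ is the entry-wise cube of the correlation matrix. The off-diagonal correlations are $O(\sqrt{\ln(q)/q})$, so $R^{\circ3}\to I$ in operator norm. Therefore $\Sigma_\eta^{-1}$ is bounded. The threshold $r_n/\{(\Sigma_\eta^{-1})_{jj}\}^{1/2}$ of the statistic in [21] has order $r_n$, which is worse by the unbounded factor $1/\sigma$.

## 6. Conclusion and discussion

Under a common outlier law and a random signal location, the oracle rate breaks down at the same proportion for cell-wise outliers as for missing values. The extra cost of not knowing the masks is controlled by their entropy.

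Several limitations remain. The sums in (5) and (6) have exponentially many terms, and we give no efficient implementation. Theorem 1 is an average over coordinates, so we make no claim for a prescribed signal location. Theorem 4 leaves open the case $\varepsilon=\lambda^*$. For $\varepsilon>\lambda^*$, Theorem 3 still gives an upper bound on the detection rate, but we do not prove that it is optimal.

## Appendix. Proof of main results

### A.1. Lemmas

The first lemma turns a bound on prediction loss into local power. It is a truncated, finite-difference relative of Stam's inequality [19].

**Lemma A.1.** *Let $q$ be a random positive continuous density with cdf $Q$ and $\mathrm E\,\mathrm{KL}(\varphi\|q)\le\kappa$. Let $A$ be an event, and let $Z\sim\mathcal N(0,1)$ be independent of $(q,A)$. Put $g=\Phi^{-1}\circ Q$, let $g_M$ be $g$ winsorized at $\pm M$, and define*

$$D(d)=\mathrm E\{\mathbf 1_A|g_M(Z+d)-g_M(Z)|\},\qquad v=\mathrm E\,g_M(Z)^2.$$

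(a) *For $\beta>0$, there are an integer $M$ and $c_0>0$, depending only on $\kappa$ and $\beta$, such that $D(d)\ge c_0|d|$ whenever $\Pr(A)\ge\beta$ and $|d|\le1$.*

(b) *For $\eta_0>0$, there is an integer $M$, depending only on $\kappa$ and $\eta_0$, such that $D(d)\ge e^{-\kappa-\eta_0}(v+M^{-2})^{1/2}|d|$ whenever $\Pr(A)\ge1-M^{-2}$ and $|d|\le M^{-2}$.*

**Proof.** Let $H=A\cap\{|g(Z)|<M,\ |Z|\le M\}$ and $x=\Pr(H^c)$. The set $\{|g|\ge M\}$ has $q$-mass at most $e^{-M^2/2}$. The data processing inequality therefore gives $\Pr\{|g(Z)|\ge M\}\le2(\kappa+1)/M^2$, and so

$$x\le\Pr(A^c)+(2\kappa+3)/M^2.$$

Put $\omega=\ln\{q(Z)/\varphi(Z)\}+g_M(Z)^2/2$. Then $\mathrm E\,\omega\ge-\kappa+v/2$. Since $g$ transports $q$ to $\varphi$,

$$\mathrm E\,e^{\omega}=\int\varphi(y)e^{\min(y^2,M^2)/2}\,dy\le M+1.$$

By Jensen's inequality, $\mathrm E(\omega\mathbf 1_{H^c})\le x\ln\{(M+1)/x\}$. On $H$, the identity $q=\varphi(g)g'$ gives $\ln g'(Z)=\omega-Z^2/2$. Hence

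$$\mathrm E\{\mathbf 1_H\ln g'(Z)\}\ge y:=-\kappa+(v-1)/2-x\ln\{(M+1)/x\}.$$

By Fubini's theorem and Jensen's inequality again,

$$\begin{aligned}D(d)&=\mathrm E\,\mathbf 1_A\int g_M'(z)\,|\Phi(z)-\Phi(z-d)|\,dz\\&\ge|d|\,e^{-M|d|-d^2/2}\,\mathrm E\{\mathbf 1_Hg'(Z)\}\ge|d|\,e^{-M|d|-d^2/2}(1-x)\,e^{y/(1-x)}.\end{aligned}$$

For (a), take $M^2\ge(4\kappa+6)/\beta$. Then $1-x\ge\beta/2$ and $y\ge-\kappa-2-\ln(M+1)$.

For (b), we have $x\le(2\kappa+4)/M^2$. As $M\to\infty$, it follows that $y/(1-x)\ge-\kappa+(v-1)/2-o(1)$, uniformly in $v\ge0$. Conclude from $e^{z-1}\ge z$ with $z=v+M^{-2}$. □

The second lemma is a lower bound for missing data. It combines a pinning argument with the truncated second moment method [11].

**Lemma A.2.** *Let $0\le\lambda'<\lambda<1$, with $\ln(K)/(\lambda-\lambda')\le p^{o(1)}$ and $r_n\to0$. Let $\mathcal J$ contain at least a fixed positive fraction of the indices. Let $\xi_{j1},\dots,\xi_{j,2n}$ be independent copies of $d_j^2/\{r_n^2\tau_j^2(\lambda')\}$. Suppose that, for a fixed $c<1$ and with probability tending to 1 uniformly in $j\in\mathcal J$,*

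$$\frac1{2n}\sum_k\xi_{jk}\le c,\qquad\max_k\xi_{jk}\le\ln p.\tag{A.1}$$

*Then no test based on data missing at rate $\lambda$ is consistent against $\delta=d_J\mathbf e_J$, even if $\Sigma\in\mathcal C$ is known.*

**Proof.** For an observed set $S$, let $C(S)$ be the inverse of the submatrix $\Sigma_{SS}$, padded with zeros. Put $\varrho_{ij}(S)=C_{ij}/(C_{ii}C_{jj})^{1/2}$ for $i,j\in S$, and $\varrho_{ij}(S)=0$ otherwise. For $j\in S$ we have $C_{jj}=\tau_j^{-2}$, and deleting $i$ multiplies $C_{jj}$ by $1-\varrho_{ij}^2$. Differentiating with respect to the missing rate $u$ gives

$$\frac d{du}\sum_j\mathrm E\ln\tau_j^2(u)=\sum_{i\ne j}\mathrm E\{-\ln(1-\varrho_{ij}^2)\mid i,j\in S\}\ge\sum_{i\ne j}\mathrm E\,\varrho_{ij}^2.$$

Since $1/K\le\tau_j^2\le K$, some $u\in[\lambda',\lambda]$ satisfies

$$\sum_{i,j}\mathrm E\,\varrho_{ij}^2\le p+2p\ln(K)/(\lambda-\lambda')=p^{1+o(1)}.\tag{A.2}$$

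It suffices to treat this rate $u$, because further cells can be deleted at random. Condition (A.1) remains true at rate $u$ by monotonicity.

Fix $\mu$, and condition on the observed sets $S_1,\dots,S_{2n}$. Let $L_j$ be the likelihood ratio of the means $(\mu+d_j\mathbf e_j/2,\ \mu-d_j\mathbf e_j/2)$ to $(\mu,\mu)$. Then

$$\mathrm E_0(L_iL_j)=e^{\Gamma_{ij}},\qquad\Gamma_{ij}=\frac{d_id_j}4\sum_kC_{ij}(S_k).$$

Let $\mathcal J'$ be the set of $j\in\mathcal J$ for which (A.1) holds with these observed sets. Its size is $\{1-o_P(1)\}|\mathcal J|$. For $i,j\in\mathcal J'$,

$$\Gamma_{jj}\le2c\ln p,\qquad|\Gamma_{ij}|\le\frac{\ln^2p}n\sum_k|\varrho_{ij}(S_k)|.$$

By (A.2) and the Cauchy–Schwarz and Markov inequalities, with probability tending to 1 at most $p^{1+o(1)}$ of these pairs have $|\Gamma_{ij}|>1/\ln p$.

Fix $c'\in(c,1)$ and put $L_j'=L_j\mathbf 1(L_j\le p^{c'})$. Under the $j$th alternative, $\ln L_j\sim\mathcal N(\Gamma_{jj}/2,\Gamma_{jj})$, so $\mathrm E_0L_j'\to1$ uniformly on $\mathcal J'$. Also $\mathrm E_0(L_i'L_j')\le\min(e^{\Gamma_{ij}},p^{c'})$. The average of the $L_j'$ over $\mathcal J'$ thus has second moment at most $e^{1/\ln p}+p^{c'-1+o(1)}\to1$. Hence the average of the $L_j$ over $\mathcal J$ tends to 1 in $L^1$, uniformly in $\mu$.

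Finally, draw $\mu_2$ uniformly from $[-K,K]^p$. By (A.1), $|d_j|\le r_n\sqrt K$ for $j\in\mathcal J$. The midpoint $\mu_2+d_j\mathbf e_j/2$ is therefore within $o(1)$ of uniform in total variation. So the power of a level-$\alpha$ test, averaged over $\mu_2$ and $j\in\mathcal J$, is at most $\alpha+o(1)$. This excludes consistency. □

### A.2. Proofs of Theorems 1 and 2

For $k\le m$, put $X_k^*=Y_k+(I-B_k')\delta$. This row has the law of a row from the first population, and it is independent of $w_k$. Let $S_k$ be its set of clean cells, and let $\theta=(\mu_2,\Sigma)$. The expert $(\theta,\delta,S_k)$ announces exactly the oracle densities (3).

Run (5) on $X_k^*$ from $w_k$, with times $t^{(k)}$. The final weight of this expert is at most $w_k[X_k^*,t^{(k)}](\theta)$. Since $(I-B_k')\delta\in\mathcal A$, (6) bounds this by $|\mathcal A|\,w_{k+1}(\theta)$. Comparing the final and initial weights gives

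$$\sum_{j\in S_k}\ln\frac{f_j(X^*_{kj})}{\hat f_j(X^*_{kj})}\le\ln\frac{w_{k+1}(\theta)}{w_k(\theta)}+2\ln|\mathcal A|+\ln(p+1)+\ln\binom p{|S_k|}.\tag{A.3}$$

The first terms on the right sum over $k$ to at most $\ln|\Theta|$. The last term is at most $p\,h(|S_k|/p)$, whose mean is at most $p\,h(\varepsilon)$ by concavity.

For the $j$th term on the left, condition on $w_k$, the times, the mask, the outlier vector and the earlier clean cells. Then $\hat f_j$ is determined, and the uncontaminated value of cell $j$ has density $f_j$. Moreover, $(f_j,\hat f_j)$ is independent of the $j$th mask entry. The term, taken as zero when $j\notin S_k$, therefore has mean $(1-\varepsilon)\mathrm E\,\mathrm{KL}(f_j\|\hat f_j)$. Its negative part is integrable, because $\hat f_j/f_j$ has conditional mean 1.

Averaging (A.3) over $k$ yields

$$(1-\varepsilon)\sum_j\mathrm E\,\mathrm{KL}(f_j\|\hat f_j)\le p\,h(\varepsilon)+\ln(p+1)+2\ln|\mathcal A|+m^{-1}\ln|\Theta|.$$

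The divergences are non-negative, $\Pr(t_j>1-\Delta)=\Delta$, and $(1-\varepsilon)\Delta=\lambda-\varepsilon$. This proves Theorem 1.

For Theorem 2 we use sign symmetry, as in [6]. Given $\hat w$ and $\mathcal L$, the variables $D_k$ with $k>m$ are independent and symmetric under $\mathcal H_0$. Conditioning on their absolute values gives $\mathrm E\,e^{xT_\psi}\le e^{x^2/2}$. Integrating over $x\sim\mathcal N(0,1-1/\ln p)$ shows that $\mathrm E\,E_n\le1$. Markov's inequality completes the proof. □

### A.3. Proof of Theorem 3

*Step 1: reduction to the grid.* Replace $(\mu_2,\Sigma)$ and $\delta^0$ by points of $\Theta$ and $\mathcal A$ within distance $\zeta$. The change in $\Sigma$, multiplied on both sides by $\Sigma^{-1/2}$, has Frobenius norm at most $Kp\zeta=1/n$. The means move by Mahalanobis distance at most $2/n$. The law of all the data thus changes by $O(1/n)$ in KL, and each $\tau_j^2$ changes by a factor in $[1-1/n,1+1/n]$. The choices of constants below leave room for this factor, so we may assume that the parameters lie on the grid.

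*Step 2: notation.* Let $M$ and $\eta>0$ be constants, chosen in Steps 5 and 6. Condition on $\hat w$. All error terms below are uniform in $\hat w$, $j$ and $t$. Note that $r_n\to0$ by Condition 2.

Let $X^0$ be a new row from the first population with $\delta=\delta^0$, and let $Y$ be a new row from the second. Put $b(\psi)=\mathrm E\psi(X^0)-\mathrm E\psi(Y)$. Let $\mathcal B$ be the set of pairs $(j,t)$ for which

$$\max\{|b(\psi_{j,t,M})|,\ |b(\psi_{j,t,M}^2)|\}>\eta r_n.$$

Under the law $\mathbb Q$, let $j$ be uniform, and let $t$ be uniform subject to $t_j>1-\Delta$. By admissibility, $\Delta\ge p^{-o(1)}$. Given $j$, the law of a time vector in $\mathcal L$ is then at least

$$\mathbb Q(\,\cdot\mid j)/\{2\ln(p+1)\}.\tag{A.4}$$

If $D_k$ is bounded by a constant and has mean $\nu_1$ and second moment $\nu_2$, then

$$T_\psi=\frac{\sqrt{n-m}\,\nu_1+O_P(1)}{\{\nu_2+o_P(1)\}^{1/2}}.\tag{A.5}$$

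Since $|\Psi|=p^{1+o(1)}$, the test rejects for large $n$ in either of the following situations, for any fixed $x>0$:

- (R1) one function in $\Psi$ has $T_\psi^2\ge(2+x)\ln p$;
- (R2) $p^{1-o(1)}$ functions in $\Psi$ have $T_\psi^2\ge x\ln p$.

*Step 3: the case $\mathbb Q(\mathcal B)>1/\ln p$.* Here the test detects $\delta^0$. Put $u=1-t_j$ and $\chi_i=\mathbf 1(i\ne j)\{\mathbf 1(t_i>t_j)-u\}$. Under $\mathbb Q$, the $\chi_i$ are orthogonal, with second moments at most $\Delta$. Bessel's inequality gives

$$\sum_i\{\mathrm E_{\mathbb Q}(\mathbf 1_{\mathcal B}\chi_i)\}^2\le\Delta.$$

As $u$ is uniform on $[0,\Delta]$, we also have $\mathrm E_{\mathbb Q}(\mathbf 1_{\mathcal B}u)\ge\Delta/(2\ln^2p)$. Hence, for all but $O(\Delta^{-1}\ln^4p)=o(p)$ indices $i$,

$$\mathbb Q(\mathcal B\cap\{t_i>t_j\})\ge\Delta/(4\ln^2p).$$

Suppose that $J$ equals such an index $i$. By (A.4) and Chebyshev's inequality, with probability tending to 1 the list $\mathcal L$ contains $p^{1-o(1)}$ pairs in $\mathcal B$ with $t_i>t_j$. Their scores do not involve coordinate $i$, so the signal $d_i\mathbf e_i$ does not affect their means. For each pair, (A.5) shows that the score or its square has $T_\psi^2\ge x\ln p$ with probability $1-o(1)$, where $x=x(M,\eta)>0$. By Markov's inequality, (R2) holds with probability tending to 1.

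*Step 4: the case $\mathbb Q(\mathcal B)\le1/\ln p$.* Now $\mathbb Q(\mathcal B\mid j)\le(\ln p)^{-1/2}$ for all but $o(p)$ indices $j$, and we consider only these. Let $\kappa(j,t)$ be the mean of $\mathrm{KL}(f_j\|\hat f_j)$ over $X^0$, and put $\kappa_j=\mathrm E_{\mathbb Q}\{\kappa(j,t)\mid j\}$. Averaging over $J$ and $\hat w$, Theorem 1 gives

$$\mathrm E\,\kappa_J\le h(\varepsilon)/(\lambda-\varepsilon)+o(1).\tag{A.6}$$

Let $\bar u$ and $\tau$ be the mean and standard deviation of $f_j$, and put $A=\{\tau\le\tau_j(\lambda,\beta)\}$. By Section 2.1,

$$\mathrm E_{\mathbb Q}\{\Pr(A\mid j,t)\mid j\}\ge\beta.\tag{A.7}$$

By (A.4), any set of times whose $\mathbb Q(\cdot\mid j)$-probability is bounded away from zero is hit by $\mathcal L$ with probability tending to 1.

Fix $(j,t)\notin\mathcal B$ with $|d_j|\ge c\,\tau_j(\lambda,\beta)r_n$, and suppose that $J=j$. Write $\psi=\psi_{j,t,M}$, and put

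$$Z=(U_j-\bar u)/\tau,\qquad q(z)=\tau\hat f_j(\bar u+\tau z).$$

Then $Z$ is standard normal and independent of $(q,\tau)$, and $\mathrm E\,\mathrm{KL}(\varphi\|q)=\kappa(j,t)$. The $j$th mask entry is independent of $(Z,q,\tau)$.

Obtain $X^1$ from $X^0$ by adding $d_j$ to $U_j$. If cell $j$ is outlying, the two rows coincide. Otherwise $\psi(X^0)=g_M(Z)$ and $\psi(X^1)=g_M(Z+d_j/\tau)$. Since $g_M$ is non-decreasing, in the notation of Lemma A.1,

$$D^*:=|\mathrm E\{\psi(X^1)-\psi(X^0)\}|=\mathrm E|\psi(X^1)-\psi(X^0)|\ge(1-\varepsilon)D(\pm c\,r_n),$$

where the sign is that of $d_j$. As $(j,t)\notin\mathcal B$, the moments of $\psi(X^1)-\psi(Y)$ satisfy

$$\big||\nu_1|-D^*\big|\le\eta r_n,\qquad\nu_2\le2v+2\varepsilon M^2+\eta r_n+2MD^*+\nu_1^2.\tag{A.8}$$

*Step 5: part (a).* Put $\kappa'=1/\{\gamma(\lambda-\varepsilon)\}$. By (A.6), $\Pr(\kappa_J>\kappa')\le\gamma$ for large $n$. Suppose that $\kappa_j\le\kappa'$. By (A.7) and Markov's inequality, the times with

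$$(j,t)\notin\mathcal B,\qquad\kappa(j,t)\le4\kappa'/\beta,\qquad\Pr(A\mid j,t)\ge\beta/2$$

have probability at least $\beta/4-o(1)$. Take $M$ and $c_0$ from Lemma A.1(a) for the values $4\kappa'/\beta$ and $\beta/2$, and set $\eta=1$ and $c=C$. For such a time vector, (A.5) and (A.8) give

$$|T_\psi|\ge\{(1-\varepsilon)c_0C-1-o_P(1)\}\sqrt{\ln p}/M.$$

For $C$ large, (R1) follows. Together with Step 3, this proves (a).

*Step 6: part (b).* Fix $0<\kappa'<\kappa''<\ln c$, and choose $\eta_0>0$ with $c_1=ce^{-\kappa''-\eta_0}>1$. Take $M$ from Lemma A.1(b) for $\kappa''$ and $\eta_0$, and set $\eta=(c_1-1)/(2M)$. If $\kappa_j\le\kappa'$, the times with

$$(j,t)\notin\mathcal B,\qquad\kappa(j,t)\le\kappa'',\qquad\Pr(A\mid j,t)\ge1-M^{-2}$$

have probability at least $1-\kappa'/\kappa''-o(1)$. For these times,

$$|\nu_1|\ge\{(1+c_1)/2-o(1)\}(v+M^{-2})^{1/2}r_n.$$

If $D^*\le\sqrt{r_n}$, then $\nu_2\le2v+o(1)$ by (A.8), and (A.5) gives

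$$|T_\psi|\ge\{(1+c_1)/2-o_P(1)\}\sqrt{2\ln p}.$$

If $D^*>\sqrt{r_n}$, then $T_\psi^2/\ln p\to\infty$ in probability. In both cases (R1) holds. By Step 3 and (A.6), the power is at least $\pi_n(c)-\kappa/\kappa'-o(1)$. Let $\kappa'\uparrow\ln c$. □

### A.4. Proofs of Corollary 1 and Theorems 4 and 5

*Corollary 1.* Let $\lambda\to0$ so slowly that $\lambda-\varepsilon$ is admissible and $h(\varepsilon)=o(\lambda)$. If $H$ is the deleted set, then

$$\tau_j^{-2}=v_{jj}-\Omega_{jH}\Omega_{HH}^{-1}\Omega_{Hj}.$$

The subtracted term has mean at most $\lambda K_0^3$. By Markov's inequality, $\max_jv_{jj}\tau_j^2(\lambda,\beta)\to1$ for some $\beta\to1$. Apply Theorem 3(b) with $\kappa=0$.

*Theorem 4(a).* Fix $\lambda\in(\varepsilon,\lambda^*)$ and $\gamma\in(0,1)$. There is $\beta>0$ such that $\mathrm{eff}_j(\lambda)\ge2\beta$ for a fraction at least $1-\gamma$ of the indices. Since $1/(v_{jj}\tau_j^2)\le1$, these indices have $\tau_j(\lambda,\beta)\le(\beta v_{jj})^{-1/2}$. Theorem 3(a) gives power at least $1-2\gamma-o(1)$, and $\gamma$ is arbitrary.

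*Theorem 4(b).* When the masks and $G$ are known, the outlying values can be simulated. The experiment is then that of data missing at rate $\varepsilon$. Fix $\lambda'\in(\lambda^*,\varepsilon)$. Along a subsequence, there are numbers $x_n\to0$ such that a fixed positive fraction of the indices satisfy $\mathrm{eff}_j(\lambda')\le x_n$. Take $C_n^2=\min(x_n^{-1/2},\ln p)$ on this subsequence. For these indices, $\xi_{jk}\le\ln p$ and $\mathrm E\,\xi_{jk}\le x_n^{1/2}$. Hence (A.1) holds with $c=1/2$, and Lemma A.2 applies.

*Theorem 5.* Put $x_j=\tau_j(\lambda/2,n^{-2})$. If $|d_j|\le x_jr_n/\sqrt c$, then, for $\lambda'=\lambda/2$, all the $\xi_{jk}$ are at most $1/c$ with probability at least $1-2/n$. By Lemma A.2 and the assumed consistency, the fraction of such indices tends to zero.

Choose integers $N$ with $N/\ln n\to\infty$ so slowly that $\lambda''=\lambda/(2N)$ is admissible and $h(\varepsilon)=o(\lambda'')$. A deleted set of rate $\lambda/2$ can be coupled to contain $N$ independent deleted sets of rate $\lambda''$. Therefore

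$$n^{-2}\le\Pr\{\tau_j(\lambda/2)\le x_j\}\le\Pr\{\tau_j(\lambda'')\le x_j\}^N.$$

So $\tau_j(\lambda'',\beta)\le x_j$ for $\beta=n^{-2/N}\to1$. Apply Theorem 3(b) with $\lambda''$, $\kappa=0$ and the constant $\sqrt c$. □

### A.5. Proof of Theorem 6

We construct blocks in which the outliers cannot be located and act like normal noise. The mechanism is that of the all-or-nothing phenomenon in sparse regression [17]. Step 3 adapts the Jensen argument for soft covering in [10].

*Step 1: construction.* Let $\eta$ be small and $L$ large, both fixed. Define $z_0$, $s$ and $\sigma$ by

$$z_0=(1-\eta)L^3,\qquad\ln(1+z_0/s)=\frac{1-\eta}{1+\eta}(2\kappa-1),\qquad\sigma^2=(1+\eta)s.$$

Put $N=\lceil L/\varepsilon\rceil$ and $b=\lceil2L\ln(N)/(2\kappa-1)\rceil$. A block has $N$ independent standard normal *data cells* $U_1,\dots,U_N$ and $b$ *check cells*, forming the vector $\sum_ia_iU_i+\sigma\xi$. Here $\xi\sim\mathcal N_b(0,I)$ is independent of the $U_i$. Use independent copies of this block, and fill the remaining $o(p)$ coordinates with independent standard normal variables.

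For now, the columns of $A=(a_1,\dots,a_N)$ are independent $\mathcal N_b(0,I)$ vectors. With probability tending to 1, $\|A\|_{\rm op}\le2\sqrt N$, so the condition number is $O(N^2)$.

Fix a data cell $j$, and delete cells at rate $\lambda$. With probability tending to 1, no check cell is deleted, and $\{1-1/(2\kappa)+o(1)\}b$ data cells are deleted. If $H$ is the deleted set, then

$$\tau_j^{-2}=1+a_j^\top(\sigma^2I+A_HA_H^\top)^{-1}a_j.$$

Projecting $a_j$ orthogonally to the columns of $A_H$ gives, with probability tending to 1,

$$\tau_j^2(\lambda)\le2.02\,\kappa\sigma^2/b.\tag{A.9}$$

*Step 2: side information.* In a clean block, the score for the mean of cell $j$ is $Z_j=U_j-a_j^\top\xi/\sigma$. The Fisher information in a contaminated block is $I_j=\mathrm E\{\mathrm E(Z_j\mid\text{data})^2\mid A\}$. It can only increase if more is revealed.

Reveal the clean values, mask entries and outliers for cell $j$ and for the check cells. Let $i_1,\dots,i_\ell$ be the other outlying data cells, in random order. Reveal $\ell$ and the errors $y_l=U_{i_l}-V_{i_l}$. Also reveal $\ell$ disjoint groups of $N'=\lfloor(N-1)/\ell\rfloor$ data cells other than $j$, where the $l$th group consists of $i_l$ and randomly chosen clean cells. Let $\mathcal F$ be generated by the groups, the errors and the observed data cells other than $j$. The check cells now amount to observing $R_{\sigma^2}$, where

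$$R_x=\sqrt x\,\xi+\sum_ly_la_{i_l}.$$

Let $p_x$ be the density of $R_x$ given $(A,\mathcal F)$. Then

$$I_j\le1+a_j^\top\mathcal Ia_j,\qquad\mathcal I=\mathrm E\{\nabla\ln p_{\sigma^2}(R_{\sigma^2})\,\nabla\ln p_{\sigma^2}(R_{\sigma^2})^\top\mid A\}.$$

The matrix $\mathcal I$ does not depend on $a_j$, and $0\preceq\mathcal I\preceq\sigma^{-2}I$. Hence

$$I_j\le\operatorname{tr}\mathcal I+o_P(b).\tag{A.10}$$

Put $z=\sum_ly_l^2$, and define

$$\mathcal E=\{\ell\le2L,\ \max_ly_l^2\le(1+\eta)L^2,\ z\ge z_0\}.$$

The number $\ell$ is asymptotically Poisson$(L)$, and the $y_l$ are independent $\mathcal N(-L,2)$ variables. For fixed $\eta$, we can thus make $\limsup\Pr(\mathcal E^c)$ arbitrarily small by taking $L$ large.

*Step 3: $p_s$ is nearly normal.* Condition on groups and errors in $\mathcal E$. The positions $i_l$ are independent and uniform in their groups. They remain independent given $\mathcal F$, because the likelihood factorizes over the groups. Let $P_l$ be the posterior probability of the true position $i_l$.

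The mean of $\ln(N'P_l)$ is the mutual information between $i_l$ and the observed cells. Given $y_l$, the outlying value has law $\mathcal N((L-y_l)/2,1/2)$. The mutual information is at most the divergence of this law from $\mathcal N(0,1)$, which is bounded on $\mathcal E$. Also $\mathrm E(N'P_l)^{-1}=1$. Hence

$$\mathrm E\ln^+(N'P_l)=O(1).\tag{A.11}$$

Let $\varphi_x$ be the $\mathcal N_b(0,xI)$ density. For $H\subset\{1,\dots,\ell\}$, put $z_H=\sum_{l\in H}y_l^2$. The density $p_s$ is a mixture over candidate positions. Group the candidates by the set $H$ on which they agree with the truth, and apply Jensen's inequality to the columns of $A$ other than $a_{i_1},\dots,a_{i_\ell}$. This gives

$$\mathrm E\,\mathrm{KL}(p_s\|\varphi_{s+z})\le\mathrm E\ln\sum_H\Big(\prod_{l\in H}P_l\Big)\frac{\varphi_{s+z-z_H}(R_s-\sum_{l\in H}y_la_{i_l})}{\varphi_{s+z}(R_s)}.\tag{A.12}$$

The logarithm of the last ratio equals $(b/2)\ln\{(s+z)/(s+z-z_H)\}$ plus half the difference of two $\chi^2_b$ variables. That difference is $O(\sqrt b)$ in $L^1$. By convexity in $z_H$, and because $\ln(1+z/s)/z$ decreases in $z$,

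$$\frac b2\ln\frac{s+z}{s+z-z_H}\le\frac b2\,\frac{z_H}{z_0}\ln(1+z_0/s)\le|H|\,\frac{b(2\kappa-1)}{2L}=|H|\ln N'+O(1).$$

There are at most $2^{2L}$ sets $H$. Hence (A.11) and (A.12) give

$$\mathrm E\{\mathbf 1_{\mathcal E}\,\mathrm{KL}(p_s\|\varphi_{s+z})\}=o(b).\tag{A.13}$$

*Step 4: Fisher information.* Let $\mathrm{Ent}(x)$ be the differential entropy of $p_x$, and put $\iota(x)=\int\|\nabla p_x\|^2/p_x$. De Bruijn's identity states that $\mathrm{Ent}'(x)=\iota(x)/2$, and $\iota$ is non-increasing [19]. Bounding an entropy by a cross-entropy,

$$\mathrm{Ent}(\sigma^2)\le-\int p_{\sigma^2}\ln\varphi_{s+z}=\mathrm{Ent}(s)+\mathrm{KL}(p_s\|\varphi_{s+z})+\frac{b\eta s}{2(s+z)}.$$

It follows that

$$\iota(\sigma^2)\le\frac b{s+z}+\frac2{\eta s}\,\mathrm{KL}(p_s\|\varphi_{s+z}).$$

Outside $\mathcal E$, use $\iota(\sigma^2)\le b/\sigma^2$. By (A.13),

$$\operatorname{tr}\mathcal I\le\frac b{\sigma^2}\Big\{(1+\eta)e^{-(2\kappa-1)(1-\eta)/(1+\eta)}+\Pr(\mathcal E^c)+o_P(1)\Big\}.$$

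Choose $\eta$ small and then $L$ large. By (A.10), with probability tending to 1,

$$I_j\le1.01\,e^{1-2\kappa}\,b/\sigma^2.\tag{A.14}$$

*Step 5: testing.* By symmetry and Markov's inequality, we can fix $A$ with $\|A\|_{\rm op}\le2\sqrt N$, a sequence $\beta\to1$, and a set $\mathcal J$ of $p-o(p)$ data cells with the following properties. Each $j\in\mathcal J$ satisfies (A.14) and $v_{jj}\le2b/\sigma^2$, and (A.9) holds for its quantile $\tau_j(\lambda,\beta)$. For these $j$,

$$d_j^2v_{jj}=O(r_n^2),\qquad nd_j^2I_j\le\frac{4(2.02)(1.01)e}{25}\ln p<0.89\ln p.$$

The likelihood ratio of one contaminated row is the conditional mean of $\exp(d_jZ_j-d_j^2v_{jj}/2)$ given that row. This exponential differs from $1+d_jZ_j$ by $O(d_j^2v_{jj})$ in $L^2$. The $\chi^2$ divergence for one row is therefore at most $\{|d_j|\sqrt{I_j}+O(r_n^2)\}^2$.

The second sample has the same law under both hypotheses, so the likelihood ratio $L_j$ of all the data has $\mathrm E_0L_j^2\le p^{0.9}$ for large $n$. Likelihood ratios from different blocks are independent under $\mathcal H_0$. Consequently,

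$$\mathrm E_0\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}L_j-1\Big)^2\le\frac{Np^{0.9}}{|\mathcal J|}\to0,$$

since $N=p^{o(1)}$. The total variation distance between the null and the alternative tends to zero, which proves the theorem. □
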